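# The exponential statistical manifold from invariance: separable and Fatou model spaces, maximality and space transformations

Claude

*Autonomous unpublished manuscript*

Let $\mathscr M$ be the set of strictly positive probability densities on a standard measure space without atoms. Consider a smooth Banach manifold structure on $\mathscr M$ such that all measurable relabellings of the sample space act smoothly, and the inclusion into $L^1$ is smooth with injective derivative. We show that, if the tangent space is non-zero and is either separable or has the Fatou property, then the centred log-likelihoods are necessarily charts. These structures correspond one to one to a class of rearrangement invariant spaces of exponentially integrable random variables. Among them, the exponential manifold of Pistone and Sempi has the largest tangent spaces, and it is the only one in which all one-dimensional exponential models are differentiable curves. None is modelled on a Hilbert space. For each of these structures we also determine which transformations into a standard Borel space induce Fréchet differentiable mappings. This settles, for such spaces, a question left open by Pistone and Rogantin in 1999.

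*Keywords:* Chentsov's theorem; exponential statistical manifolds; invariance; Orlicz spaces; rearrangement invariant spaces

## 1. Introduction

This paper concerns the foundations of nonparametric information geometry. General references are Chentsov (1982) and Amari (1985) for statistical manifolds, and Lang (1995) for manifolds modelled on Banach spaces.

Pistone and Sempi (1995) turned the set of positive densities into a Banach manifold by making two choices. The coordinates are the centred log-likelihoods, and the model space is the Cramér class of exponentially integrable random variables. The theory was developed by Pistone and Rogantin (1999) and Cena and Pistone (2007). Other choices have been studied since: the bounded random variables (see Ay *et al.* 2015), their closure in the Cramér class (Grasselli 2010), and charts based on deformed logarithms, some with values in a Hilbert space (Newton 2012, 2016; Vigelis and Cavalcante 2013).

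Pistone and Rogantin (1999) observed that coordinate systems which agree on parametric models cease to be equivalent in infinite dimensions. They also proved that a transformation of the sample space induces a continuous mapping of exponential manifolds, but left its continuous differentiability undecided. Two questions arise. Is the exponential atlas a convention, or is it forced? And for which structures do statistics act smoothly?

For the Riemannian metric, the first question is answered by Chentsov's characterization of the Fisher information through invariance, and by its extensions to infinite sample spaces (Ay *et al.* 2015; Bauer *et al.* 2016; Lê 2017). Those results characterize tensors once a notion of smoothness has been fixed. Indeed, Ay *et al.* (2015) name the lack of a canonical smooth structure as an obstacle. We know of no earlier characterization of the differentiable structure itself.

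We give one for standard sample spaces without atoms. We require that relabelling the sample points be smooth, and that the density be a regular parameter. We also require the tangent space to be separable or to satisfy Fatou's lemma, which covers all reflexive spaces and the usual Orlicz spaces. Nothing is assumed about the form of the charts, and no metric, connection or divergence is given. The conclusion is that the log-likelihoods are charts and that every tangent vector belongs to the Cramér class.

The paper is organized as follows. Section 2 gives the definitions and states the classification, Theorem 6. Its proof occupies Sections 3 and 4. Section 5 characterizes the exponential manifold and excludes Hilbert model spaces. Section 6 deals with general transformations of the sample space.

## 2. Invariant structures

### 2.1. Functional framework

Up to isomorphism and a change to an equivalent measure, a standard Borel space with a non-zero atomless $\sigma$-finite measure is $X=[0,1)$ with Lebesgue measure $\mu$. We work on this space. We write $\mathscr M$ for the set of almost surely positive probability densities and $\mathrm E_p$ for expectation under $p\cdot\mu$. A subscript $0$ on a function space denotes its centred elements.

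A *relabelling* is an invertible measurable transformation $g$ of $X$, modulo null sets, such that $g$ and $g^{-1}$ preserve null sets. Let $G$ be the group of relabellings. We write $gq$ for the density of the image of $q\cdot\mu$, and $L_gf=f\circ g^{-1}$. Thus
$$g(fq)=(L_gf)\,gq. \tag{1}$$
Distribution functions show that $G$ is transitive on $\mathscr M$. The stabilizer $G_1$ of the density $1$ is the group of measure-preserving relabellings. It carries any countable partition of $X$ to any other whose cells have the same measures.

**Definition 1 (Invariant structure).** *An* invariant structure *is a $C^\infty$ Banach manifold structure on the set $\mathscr M$, with non-zero tangent spaces, such that*

(a) *$q\mapsto gq$ is $C^\infty$ for each $g\in G$;*

(b) *the inclusion $\mathscr M\to L^1(\mu)$ is $C^\infty$, with injective derivative at each point.*

Derivatives are in the Fréchet sense, and the manifold need not be connected. Condition (b) says that the density is a $C^\infty$ parametrization in the sense of Pistone and Rogantin (1999, Definition 22). It allows us to identify a tangent vector at $p$ with its score $\dot p/p$. The tangent space $T_p$ is then a Banach space continuously included in $L^1_0(p)$. By (1), the derivative of $g$ is $L_g\colon T_p\to T_{gp}$.

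**Definition 2 (Admissibility).** *An invariant structure is* admissible *if $T_p$ either is separable or has the* Fatou property, *i.e. its closed unit ball, for some equivalent norm, is closed in $L^1(p)$.*

This does not depend on $p$. A reflexive tangent space has the Fatou property, because its unit ball is weakly compact.

Let $f^*$ be the decreasing rearrangement of $|f|$. By an *r.i. space* we mean one of the following:

- a rearrangement invariant Banach function space on $X$ in the sense of Bennett and Sharpley (1988), whose definition includes the Fatou property;
- the *separable part*, i.e. the closure of $L^\infty$, in such a space other than $L^\infty$.

Spaces with equivalent norms are identified. We use these standard facts about an r.i. space $F$ (Bennett and Sharpley 1988, Chapter 2). We have $L^\infty\subset F\subset L^1$, dilations are bounded, and conditional expectations are contractions. The function $\omega(t)=\|1_{[0,t)}\|$ is non-decreasing, $\omega(t)/t$ is non-increasing, and
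$$\frac1t\int_0^t|f|\,\mathrm d\mu\le \frac{\|f\|}{\omega(t)}. \tag{2}$$
If $F\ne L^\infty$, then $\omega(0+)=0$. In that case a uniformly bounded sequence that converges in measure converges in $F$.

We define $F(p)$ by the norm $\|L_gf\|$, where $gp=1$; the choice of $g$ is immaterial. Inclusions between these spaces are continuous, by the closed graph theorem.

The Cramér class $L^{\exp}$ is the Orlicz space of $\cosh-1$. It consists of the $f$ with $f^*(t)\le C(1-\log t)$ for some $C$. The exponential manifold is modelled on the spaces $B_p=L^{\exp}_0(p)$.

### 2.2. The atlas

Whenever they make sense, we put
$$e_p(u)=\frac{\mathrm e^up}{\mathrm E_p[\mathrm e^u]},\qquad s_p(q)=\log\frac qp-\mathrm E_p\Big[\log\frac qp\Big].$$
The inverse of a chart is called a *patch*.

**Definition 3 (Stable space).** *An r.i. space $F$ is* stable *if $F\subset L^{\exp}$ and there is an $\varepsilon>0$ such that $F(e_1(u))=F$ for all $u\in F_0$ with $\|u\|<\varepsilon$.*

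**Example 4.** An r.i. space $F\subset L^{\exp}$ is stable if it contains $t\mapsto f^*(t^2)$ whenever it contains $f$. Indeed, let $q=e_1(u)$ with $u$ small. By the Cauchy–Schwarz inequality, each of $\mu(A)$ and $\int_Aq\,\mathrm d\mu$ is at most twice the square root of the other. Hence the rearrangement of $f$ under either measure, at $t$, is at most its rearrangement under the other, at $t^2/4$.

This applies to $L^\infty$, to the spaces defined by $f^*(t)\le C(1-\log t)^\beta$ with $0<\beta\le1$, and to their separable parts. There are therefore uncountably many stable spaces.

**Proposition 5.** *Let $F$ be stable and $\varepsilon$ small enough. The restrictions of the mappings $e_p$ to the $\varepsilon$-balls of $F_0(p)$ are the patches of an affine atlas. This atlas defines an admissible invariant structure $\mathscr M_F$, with $T_p=F_0(p)$.*

**Proof.** We follow Pistone and Sempi (1995). By relabelling, the stability condition holds at every $p$. If the patches at $p$ and $p'$ overlap, then $F(p)=F(p')$, and this space contains $\log(p/p')$. The transition mapping is
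$$u\mapsto u+\log\frac p{p'}-\mathrm E_{p'}\Big[u+\log\frac p{p'}\Big].$$
It is an affine homeomorphism, so the overlap is open in both charts.

In these charts a relabelling is the isometry $L_g$. The bound $\mathrm E_p[|u|^n]\le C^nn!\,\|u\|^n$ shows that $e_p$ is analytic into $L^1$ near $0$. Its derivative at $0$ is $u\mapsto up$. Admissibility follows from the definition of an r.i. space. □

The exponential manifold is $\mathscr M_{L^{\exp}}$. Our main result is the converse of Proposition 5.

**Theorem 6 (Classification).** *Every admissible invariant structure on $\mathscr M$ equals $\mathscr M_F$ for a unique stable r.i. space $F$. In particular, $s_p$ is a $C^\infty$ chart on a neighbourhood of each $p$.*

## 3. Tangent space

In Sections 3 and 4 an admissible invariant structure is fixed. Put $T=T_1$. Choose a chart $\Phi$ at $1$, with values in $T$, such that $\Phi(1)=0$ and its derivative at $1$ is the identity. For $g\in G_1$ put $\hat g=\Phi\circ g\circ\Phi^{-1}$. Then $\hat g(0)=0$ and $\mathrm D\hat g(0)=L_g$.

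Definition 1 assumes no uniformity in $g$. We obtain it from the following theorem of Miller (2004) and Droste *et al.* (2008):

> If $G_1$ is the union of an increasing sequence of subsets $W_n$, then $G_1=W_n^m$ for some $n$ and $m$.

Rosendal (2009) used this property of a group in a similar way for actions by Hölder mappings.

**Lemma 7 (Uniformity).** *For each $k$ there are $r>0$ and $C\ge1$ such that every $\hat g$, $g\in G_1$, is defined on the ball of radius $r$ and has derivatives of orders $1,\dots,k$ bounded there by $C$.*

**Proof.** Let $W_n$ be the set of $g$ for which this holds with $r=1/n$ and $C=n$. These sets increase to $G_1$, so $G_1=W_n^m$ for some $n,m$. Apply the chain rule on the ball of radius $n^{-m}$. □

We replace the norm of $T$ by the equivalent norm $\sup_{g\in G_1}\|L_gv\|$. In the Fatou case the closed unit ball $U$ can still be taken closed in $L^1$. In either case, let $\overline U$ be its closure in $L^1$.

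**Proposition 8 (Tangent space).**

(a) *$\overline U$ is weakly compact in $L^1$.*

(b) *There is an r.i. space $\overline F$ with the Fatou property such that $\overline U$ is the unit ball of an equivalent norm on $\overline F_0$.*

(c) *$T=F_0$, where $F$ is $\overline F$ or its separable part. Hence $T_q=F_0(q)$ for all $q$.*

**Proof.** (a) In $L^1$ we have $\Phi^{-1}(x)=1+x+o(\|x\|)$, and the left-hand side is positive. Taking $x=\pm v/\lambda$ gives
$$\sup_{v\in U}\int(|v|-\lambda)^+\,\mathrm d\mu\to0\qquad(\lambda\to\infty).$$
Thus the closed convex set $\overline U$ is uniformly integrable, and so weakly compact.

(b) We first show that, for $f\in L_0^1$ and $\theta\in L^\infty_0$,
$$\int f^*\theta^*\,\mathrm d\mu\le16\sup_{g\in G_1}\Big|\int fL_g\theta\,\mathrm d\mu\Big|. \tag{3}$$
Let $f^\downarrow$ be the decreasing rearrangement of $f$ itself. By the Hardy–Littlewood rearrangement theorem, the supremum of $\int fL_g\theta\,\mathrm d\mu$ minus its infimum equals
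$$\int_0^{1/2}\{f^\downarrow(t)-f^\downarrow(1-t)\}\{\theta^\downarrow(t)-\theta^\downarrow(1-t)\}\,\mathrm dt.$$
Subtract medians from $f,\theta$ to obtain $f_1,\theta_1$. The two factors are at least $f_1^*(2t)$ and $\theta_1^*(2t)$, so the integral is at least $\frac12\int f_1^*\theta_1^*$. Since $f$ is centred, $f^*\le f_1^*+\int f_1^*$, and likewise for $\theta$. Chebyshev's integral inequality now gives $\int f^*\theta^*\le4\int f_1^*\theta_1^*$. This proves (3).

Let $K$ be the polar of $U$ in $L_0^\infty$. It is symmetric and invariant under $G_1$. By the Hahn–Banach theorem, the gauge of $\overline U$ at $f\in L^1_0$ is $\sup_{\theta\in K}\int f\theta$. Define
$$N(f)=\int|f|\,\mathrm d\mu+\sup_{\theta\in K}\int f^*\theta^*\,\mathrm d\mu.$$
For a fixed non-zero $v\in U$ and all $\theta\in K$, we have $\int|v|\int|\theta|\le\int v^*\theta^*\le16$. So $N(1)<\infty$, and $N$ is a rearrangement invariant function norm with the Fatou property. By (3) and $\int f\theta\le\int f^*\theta^*$, it is equivalent on $L^1_0$ to the gauge of $\overline U$.

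(c) In the Fatou case $U=\overline U$, and we take $F=\overline F$.

Suppose that $T$ is separable. Give $G_1$ its usual Polish group topology, the weakest in which all mappings $g\mapsto L_gf\in L^1$ are continuous. We claim that, for $v\in T$ and small $x\in T$,
$$g_n\to\mathrm{id}\quad\Longrightarrow\quad L_{g_n}v\to v\ \text{ and }\ \hat g_n(x)\to x\quad\text{in }T. \tag{4}$$
Both $g\mapsto L_gv$ and $g\mapsto\hat g(x)$ become continuous after composition with a continuous injection of a Polish space into $L^1$. They are therefore Borel, and their restrictions to some comeagre set are continuous (Kechris 1995, Theorems 15.1 and 8.38). Choose $h$ such that $h$ and all $hg_n$ lie in this set. Passing to the limit and applying $h^{-1}$ gives (4).

The relabellings that flip a fixed set of binary digits, all beyond the $n$th, form a compact group. The average of $L_gv$ over this group is the conditional expectation $P_nv$ given the dyadic intervals of length $2^{-n}$. By (4) it is a Bochner integral in $T$, so $\|P_nv\|\le\|v\|$ and $P_nv\to v$ in $T$.

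Hence $\|v\|=\sup_n\|P_nv\|$ is lower semicontinuous for $L^1$ convergence. Thus $\overline U\cap T=U$, and $T$ is a closed subspace of $\overline F_0$.

For large $n$ the space $P_nT$ is non-zero and invariant under all permutations of the $2^n$ intervals. It therefore contains all centred functions that are constant on them. So $T$ is the closure in $\overline F_0$ of the centred dyadic step functions. Finally $\overline F\neq L^\infty$, because the separable space $T$ contains $1_A-\frac12$ whenever $\mu(A)=\frac12$. It follows that $T$ is the centred separable part of $\overline F$. □

From now on $\|\cdot\|$ denotes the rearrangement invariant norm of $F$.

## 4. The log-likelihood as a chart

### 4.1. An equivariant patch

Let $H_n\subset G_1$ be the finite group that permutes the dyadic intervals of length $2^{-n}$ by translations, and let $H=\bigcup_nH_n$. We adapt the averaging argument of Bochner (1945) to $H$. Fix a free ultrafilter on $\mathbb N$, and write $\operatorname{Lim}$ for limits along it.

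**Proposition 9.** *For each $k\ge3$ there are an open ball $V$ about $0$ in $F_0$ and a $C^k$ patch $\Theta\colon V\to\mathscr M$ such that $\Theta(0)=1$, $\mathrm D\Theta(0)$ is the identity, and*
$$\Theta(L_hv)=L_h\Theta(v),\qquad h\in H,\ v\in V. \tag{5}$$

**Proof.** Apply Lemma 7 with $k+2$, and define on the ball of radius $r$
$$\Psi_n(x)=\frac1{|H_n|}\sum_{h\in H_n}L_h^{-1}\hat h(x).$$
The derivatives of $\Psi_n$ up to order $k+2$ are bounded by $C$. By Proposition 8, $\Psi(x)=\operatorname{Lim}\Psi_n(x)$ exists weakly in $L^1$ and belongs to $\overline F_0$. The same is true of the derivatives, evaluated at fixed arguments. The estimates
$$\|\mathrm D^j\Psi_n(x+w)-\mathrm D^j\Psi_n(x)-\mathrm D^{j+1}\Psi_n(x)w\|\le C\|w\|^2,\qquad 0\le j\le k,$$
pass to the limit, because the balls of $\overline F$ are weakly closed in $L^1$. So $\Psi$ is $C^k$ into $\overline F_0$, with $\Psi(0)=0$ and $\mathrm D\Psi(0)w=w$. Moreover
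$$\Psi(\hat h(x))=L_h\Psi(x),\qquad h\in H,\ \|x\|<r/C, \tag{6}$$
since this holds for $\Psi_n$ as soon as $h\in H_n$.

In the separable case we must check that $f=\Psi(x)$ belongs to $F_0$ for small $x$. By (4) and (6), $\|L_hf-f\|\to0$ as $n\to\infty$, uniformly over the $h\in H$ that leave the first $n$ digits unchanged. The averages of $L_hf$ over the flips of the digits $n+1,\dots,m$ converge in $L^1$ to $P_nf$ as $m\to\infty$. Hence $\|P_nf-f\|\to0$, and $f\in F_0$.

In both cases the inverse function theorem makes $\Psi$ a diffeomorphism on a ball of some radius $r'\le r$. Take $V$ inside the image of the ball of radius $r'/C$, and put $\Theta=\Phi^{-1}\circ\Psi^{-1}$. Then (6) gives (5). □

We regard $\Theta$ also as a $C^k$ mapping into $L^1$. For $q=\Theta(v)$, the score operator
$$A_vw=\frac{\mathrm D\Theta(v)w}{q}$$
is an isomorphism of $F_0$ onto $F_0(q)$. It commutes with $L_h$ whenever $h\in H$ fixes $v$.

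A *flat* of a function is a dyadic interval on which it is almost surely constant. We call it a *step function* if almost every point lies in a flat. The elements of $H$ supported in a dyadic interval act ergodically on that interval. So, by (5), a flat $I$ of $v$ is also a flat of $q=\Theta(v)$. We denote the two values by $v_I$ and $q_I$.

### 4.2. Unbounded scores

In this subsection $F\ne L^\infty$, so that $\omega(0+)=0$.

**Lemma 10.** *For each flat $I$ of $v\in V$ there is a number $c_I\ne0$ such that $A_vw=c_Iw$ for all bounded centred $w$ supported in $I$.*

**Proof.** Let $w=1_D-1_{D'}$, where $D,D'\subset I$ are disjoint dyadic intervals of equal length. The function $A_vw$ changes sign when $D$ and $D'$ are exchanged, so it vanishes outside $D\cup D'$. It is invariant under the elements of $H$ supported in $D$, so it is constant on $D$. Thus $A_vw=cw$.

By symmetry, $c$ depends at most on the length of $D$. It does not depend on the length, because $w$ is the sum of two such functions of the next level. These functions span a dense subspace, in the norm of $F$, of the bounded centred functions supported in $I$. Finally $c\ne0$, since $A_v$ is injective. □

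The next lemma uses relabellings that do not preserve $\mu$. It shows that the coordinate change caused by exchanging two small sets is governed by their likelihood ratio alone.

Let $\Omega$ be the set of all numbers $\log(q_J/q_I)$, where $v\in V$, $q=\Theta(v)$, and $I,J$ are disjoint flats of $v$.

**Lemma 11 (Exchange formula).** *There is a function $y\colon\Omega\to\mathbb R$ such that, for all such $v,I,J$,*
$$y\Big(\log\frac{q_J}{q_I}\Big)=c_I\,(v_J-v_I). \tag{7}$$

**Proof.** For $\rho>0$ and small $t>0$, let $\pi_{\rho,t}$ be the density equal to $\rho$ on $[0,t)$, to $1/\rho$ on $[1-\rho t,1)$, and to $1$ elsewhere. We show that, if $\rho=q_J/q_I$, then
$$\lim_{t\to0}\frac1t\int_0^t\Phi(\pi_{\rho,t})\,\mathrm d\mu=c_I(v_J-v_I). \tag{8}$$
This suffices, because the left-hand side depends only on $\rho$.

Let $D\subset I$ and $D'\subset J$ be the initial subintervals of length $\delta=t/q_I$, and put
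$$w=(v_J-v_I)(1_D-1_{D'}).$$
Then $\|w\|=O(\omega(t))\to0$. The exchange of $D$ and $D'$ carries $v$ to $v+w$. Hence
$$\Theta(v+w)=q\,\big(\rho1_D+\rho^{-1}1_{D'}+1_{X\setminus(D\cup D')}\big). \tag{9}$$
For dyadic rational $\delta$ this is (5), and it extends to all small $\delta$ by continuity.

Fix $g\in G$ with $gq=1$. The sets $gD$ and $gD'$ have measures $t$ and $\rho t$. Choose $g_t\in G_1$ carrying them to $[0,t)$ and $[1-\rho t,1)$. By (1) and (9), $g_tg\,\Theta(v+w)=\pi_{\rho,t}$.

Differentiability of the fixed mapping $g$ gives
$$\Phi(g\,\Theta(v+w))=L_gA_vw+o(\omega(t)).$$
By Lemma 7, $\hat g_t(x)=L_{g_t}x+O(\|x\|^2)$ uniformly in $t$. So $\pi_{\rho,t}$ lies in the domain of $\Phi$ for small $t$, and
$$\Phi(\pi_{\rho,t})=L_{g_tg}A_vw+o(\omega(t))\quad\text{in }F. \tag{10}$$

Apply Lemma 10 to $1_D-\delta1_I/\mu(I)$ and to $1_{D'}-\delta1_J/\mu(J)$. This gives
$$A_v(1_D-1_{D'})=c_I1_D-c_J1_{D'}+\delta z,$$
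where $z\in L^1(q)$ does not depend on $\delta$. Now average (10) over $[0,t)$. The remainder contributes $o(1)$, by (2). The term $\delta z$ contributes a fixed multiple of $\int_Dzq\,\mathrm d\mu$, which tends to $0$. What remains is (8). □

**Proposition 12.** *We have $y(r)=r$ on $\Omega$, and $c_I=c_J$ for any two flats of the same $v\in V$. Consequently, if $v\in V$ is a step function and $c$ is this common value, then $\Theta(v)=e_1(cv)$.*

**Proof.** Replacing $v$ by $sv$, $0\le s\le1$, and exchanging $I$ and $J$, we see that $\Omega$ is a symmetric interval containing $0$.

Let $r=\log(q_J/q_I)$. Split $J$ into halves $J_+,J_-$, and put $v_s=v+s(1_{J_+}-1_{J_-})$. Let $r(s)$ and $c_I(s)$ be the quantities attached to $v_s$ and its flats $I,J_+$. They are $C^1$ functions of $s$, because $\Theta$ is $C^2$ into $L^1$.

By Lemma 10, $r'(0)=c_J\neq0$. The function $c_I(s)$ is even, as the exchange of $J_+$ and $J_-$ shows. By (7),
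$$y(r(s))=c_I(s)\,(v_J+s-v_I).$$
Thus $\Omega$ is open, $y$ is $C^1$, and
$$y'(r)=c_I/c_J\ne0. \tag{11}$$
Taking $v=0$ gives $y(0)=0$ and $y'(0)=1$. Hence $y'>0$ on $\Omega$.

Using (7) for $(I,J)$ and for $(J,I)$, we can rewrite (11) as
$$y'(r)=-\frac{y(r)}{y(-r)},\qquad r\ne0.$$
It follows that the even function $1/y(r)+1/y(-r)$ has derivative zero for $r\ne0$. Call its value $-\gamma$. Then
$$y'=1+\gamma y. \tag{12}$$

The range of $y$ is all of $\mathbb R$. To see this, fix a real $s$. Take $I=[0,\frac12)$ and $v=s(1_J-1_{J'})$, where $J,J'\subset[\frac12,1)$ are disjoint dyadic intervals of equal length. As this length tends to $0$, we have $v\to0$ in $F$, and so $c_I\to1$. By (7), $y$ takes values arbitrarily close to $s$, and its range is an interval.

Since $y'>0$, equation (12) forces $\gamma=0$. Thus $y(r)=r$, and (11) gives $c_I=c_J$; overlapping flats can first be shrunk to disjoint ones. Formula (7) now says that $\log q-cv$ has the same value on all flats. □

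The solutions of (12) with $y(0)=0$ and $\gamma\ne0$ are $y(\log\rho)=(\rho^\gamma-1)/\gamma$. These are the power embeddings of Amari (1985), including the mixture and square-root coordinates. Invariance produces this family, and the requirement that a chart have open range selects the logarithm.

**Proposition 13.** *If $F\ne L^\infty$, then $e_1$ is defined on a neighbourhood of $0$ in $F_0$ and is a $C^{k-2}$ patch there.*

**Proof.** We first remove the factor $c$. Let $\xi_n$ take the values $1$ and $-1$ on the two halves of each dyadic interval of length $2^{-n}$, and define
$$a(v)=\operatorname{Lim}\int\xi_n\,\mathrm D\Theta(v)\xi_n\,\mathrm d\mu,\qquad v\in V.$$
This is a bounded linear functional of the operator $\mathrm D\Theta(v)\colon F_0\to L^1$. So $a$ is $C^{k-1}$, and $a(0)=1$.

Let $v$ be a step function, and let $S_n$ be the union of its flats of length $2^{-n}$. Then $\|\xi_n-\xi_n1_{S_n}\|\to0$, while $\mathrm D\Theta(v)(\xi_n1_{S_n})=c\,\Theta(v)\,\xi_n1_{S_n}$. Hence $a(v)=c$.

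The mapping $v\mapsto a(v)v$ has the identity as derivative at $0$. Composing $\Theta$ with its local inverse gives a $C^{k-1}$ patch $\Theta'$ such that
$$\Theta'(u)=e_1(u)\quad\text{for all small step functions }u\in F_0. \tag{13}$$

It remains to pass to arbitrary $u$. Let $\mathscr D$ be the space of countably valued elements of $F_0$. Every element of $F_0$ is a uniform limit of elements of $\mathscr D$. For each finite-dimensional subspace $W\subset\mathscr D$ there is a $g\in G_1$ such that $L_g^{-1}W$ consists of step functions: rearrange the joint level sets into intervals. By (13), on a small ball of $W$,
$$\Xi(u):=\Phi(e_1(u))=\hat g\big(\Phi(\Theta'(L_g^{-1}u))\big).$$
By Lemma 7, the radius of this ball and the bounds on the derivatives of $\Xi$ up to order $k-1$ can be chosen independently of $W$.

Therefore $\Xi$ and its derivatives up to order $k-2$ are Lipschitz on a ball of $\mathscr D$. They extend by continuity, and $\Xi$ becomes a $C^{k-2}$ mapping on a ball of $F_0$. We have $\Xi(0)=0$, and $\mathrm D\Xi(0)$ is the identity. So $\Phi^{-1}\circ\Xi$ is a $C^{k-2}$ patch near $0$.

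Given a small $u\in F_0$, choose $u_n\in\mathscr D$ converging uniformly to $u$. Then $\mathrm e^u$ is integrable, and in $L^1$
$$e_1(u)=\lim e_1(u_n)=\lim\Phi^{-1}(\Xi(u_n))=\Phi^{-1}(\Xi(u)).\qquad\square$$

### 4.3. Bounded scores

When $F=L^\infty$, exchanging small sets is no longer a small perturbation. We estimate the derivatives of $\Theta$ instead.

**Proposition 14.** *If $F=L^\infty$, then $e_1$ is a $C^{k-1}$ patch on a neighbourhood of $0$ in $F_0$.*

**Proof.** We first show that, for all $v\in V$ and $1\le j\le k$,
$$\mathrm D^j\Theta(v)/\Theta(v)\ \text{ is a bounded multilinear mapping into }L^\infty. \tag{14}$$
By the chain rule, this property of a point does not depend on the $C^k$ patch. By (1), it is preserved by relabellings. So it is enough to treat $v=0$.

We use induction on $j$; the case $j=1$ is clear. Put $Q=\mathrm D^j\Theta(0)$, and extend $Q$ to $L^\infty$ by centring its arguments. Let $\|Q\|$ be its norm as a mapping into $L^1$.

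For $g\in G_1$, differentiate $j$ times the identity $L_g\Theta=\Theta\circ(\Theta^{-1}g\Theta)$. Lemma 7 and the induction hypothesis give
$$\|L_gQ(w_1,\dots,w_j)-Q(L_gw_1,\dots,L_gw_j)\|_\infty\le C\prod_i\|w_i\|_\infty,$$
with $C$ independent of $g$. Simple functions are dense in $L^\infty$ and can be rearranged simultaneously into step functions. It therefore suffices to bound $Q(w_1,\dots,w_j)$ for step functions with $|w_i|\le1$.

Call the dyadic intervals of length $2^{-j}$ *blocks*. By multilinearity we may assume that each $w_i$ is supported in one block. Let $I$ be a common flat contained in a block, and let $s_i$ be the value of $w_i$ on $I$. Since $2^j>j$, there is a block $Z$ on which all the $w_i$ vanish.

Each function $w_i+s_i1_Z$ has the same value on $I$ as on $Z$. By (5), the function
$$Q(w_1+s_11_Z,\dots,w_j+s_j1_Z) \tag{15}$$
is then constant on $I\cup Z$. Its absolute value there is at most $2^j\|Q\|$.

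If all the $s_i$ vanish, this is the required bound on $I$. Otherwise $I$ is disjoint from $Z$, and we expand (15). Apart from $Q(w_1,\dots,w_j)$, every non-zero term is of the same kind but has fewer arguments that are non-zero on $I$. Induction on their number bounds $Q(w_1,\dots,w_j)$ on $I$ by a constant depending only on $j$ and $\|Q\|$. This proves (14).

The set of $v\in V$ at which all the norms in (14) are at most $n$ is closed. By Baire's theorem one of these sets contains a ball, with centre $v_0$, say. Put $q=\Theta(v_0)$.

For every non-null event $A$, the function $\log\int_A\Theta(v)\,\mathrm d\mu$ has derivative of norm at most $n$ on this ball. Hence $\Theta(v)\le Cq$ there. The $L^1(q)$ derivatives of $\Theta(v)/q$ up to order $k$ are thus uniformly bounded in $L^\infty$. By Taylor's formula, $v\mapsto\Theta(v)/q$ is $C^{k-1}$ into $L^\infty$.

The logarithm is analytic near $1$ in $L^\infty$. So $s_q\circ\Theta$ is $C^{k-1}$ near $v_0$, and its derivative there is the isomorphism $A_{v_0}$. Therefore $s_q$ is a $C^{k-1}$ chart near $q$. Relabelling $q$ to $1$ completes the proof. □

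### 4.4. Proof of Theorem 6

By Propositions 13 and 14, for every finite $k\geq1$ the mapping $e_1$ is a $C^k$ patch on some ball of $F_0$. In particular $\mathrm e^{\pm u}$ is integrable for small $u$, so $F\subset L^{\exp}$.

At $q=e_1(u)$ the derivative of this patch sends $w$ to the score $w-\mathrm E_q[w]$. Its range is $T_q=F_0(q)$. Hence $F(q)=F$, and $F$ is stable.

By relabelling, the identity from $\mathscr M_F$ to the given structure is a local $C^k$ diffeomorphism at every point, for every $k$. It is therefore a $C^\infty$ diffeomorphism. The space $F=T\oplus\mathbb R$ is determined by the structure. □

## 5. Maximality and model spaces

**Theorem 15 (Characterization of the exponential manifold).**

(a) *In every admissible invariant structure $T_p\subset B_p$, and the identity mapping to the exponential manifold is $C^\infty$.*

(b) *The exponential manifold is the only admissible invariant structure in which all one-dimensional exponential models, on open parameter intervals, are differentiable curves. It is enough to require this of the single model $\lambda\mapsto\lambda x^{\lambda-1}$ at $\lambda=1$.*

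(c) *The exponential manifold is the only invariant structure whose tangent spaces are, as sets of scores, the centred Cramér classes.*

**Proof.** (a) By Theorem 6, the identity is represented in the charts $s_p$ by the inclusion $F_0(p)\subset B_p$.

(b) In the charts of the exponential manifold, exponential models are straight lines. Conversely, the given model has score $1+\log x$. If this belongs to $F$, then so does every $f$ with $f^*(t)\le C(1-\log t)$. Hence $F=L^{\exp}$.

(c) By the closed graph theorem the norm of $T_p$ is equivalent to that of $B_p$. The structure is therefore admissible, and Theorem 6 applies. □

The model in (b) is the family of exponential distributions, written in the variable $x=\mathrm e^{-t}$.

**Theorem 16 (Model spaces).** *The tangent space of an admissible invariant structure contains the spaces $\ell_\infty^n$ with distortion bounded independently of $n$. No invariant structure is modelled on a Hilbert space, or on a space $L^\alpha$ with $1<\alpha<\infty$.*

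**Proof.** The first assertion is clear for $F=L^\infty$. Otherwise choose disjoint non-null sets $A_n$ so small that $\sum_n(\log n)\,\omega(\mu(A_n))<\varepsilon/2$, with $\varepsilon$ as in Definition 3. Put
$$u=\sum_n(\log n)1_{A_n},\qquad Z=\int\mathrm e^u\,\mathrm d\mu\ge1,\qquad q=\mathrm e^u/Z.$$
The norms of $F(q)$ and $F$ are equivalent. Comparing them on a subset of $A_n$ of measure $t$ gives
$$\omega(nt)\le Z\,\omega(nt/Z)\le CZ\,\omega(t)$$
for small $t$, with $C$ independent of $n$.

Take $n$ centred functions with disjoint supports of measure $t$, each of absolute value $1$ on its support. They span a copy of $\ell^n_\infty$ with distortion at most $CZ$.

The spaces in the second assertion are reflexive, so a structure modelled on one of them would be admissible. They have finite cotype, which contradicts the first assertion. □

The Hilbert manifolds of Newton (2012, 2016) depend on a reference measure. Theorem 16 shows that no choice of charts yields a Hilbert structure on all of $\mathscr M$ that is invariant in the sense of Definition 1.

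## 6. Transformation of the sample space

Let $\varphi$ be a measurable mapping from $X$ to a standard Borel space $Y$, and let $\mathscr G$ be the $\sigma$-algebra it generates. Densities on $Y$ with respect to $\mu\circ\varphi^{-1}$ are identified with the $\mathscr G$-measurable densities on $X$. These form a submanifold of $\mathscr M_F$, because conditional expectation is a bounded projection. The induced mapping is
$$\hat\varphi(q)=\mathrm E_1[q\mid\mathscr G].$$
In the charts at $p$ and $\hat\varphi(p)$ it takes the form
$$u\mapsto\Lambda(u)-\mathrm E_p[\Lambda(u)],\qquad\Lambda(u)=\log\mathrm E_p[\mathrm e^u\mid\mathscr G]; \tag{16}$$
see Pistone and Rogantin (1999, Proposition 33). Their Remark 34 leaves open whether $\hat\varphi$ is $C^1$, and with it whether its fibres are submanifolds.

We call $\varphi$ *elementary* if there is a finite set $Y_0\subset Y$ such that $\varphi$ is injective, up to a null set, outside $\varphi^{-1}(Y_0)$.

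**Theorem 17 (Sample space transformation).** *Let $F$ be stable.*

(a) *If $F=L^\infty$, or if $\varphi$ is elementary, then $\hat\varphi$ is $C^\infty$ on $\mathscr M_F$.*

(b) *In all other cases $\hat\varphi$ is not Fréchet differentiable at any $p$, and the fibre through $p$ is not a $C^1$ submanifold near $p$.*

*In particular, $\mathscr M_{L^\infty}$ is the only admissible invariant structure on which all such transformations act differentiably.*

**Proof.** (a) On $L^\infty$ the mapping $\Lambda$ is analytic near $0$. If $\varphi$ is elementary, then $\Lambda(u)=u$ outside finitely many atoms of $\mathscr G$. On each of those atoms, $\Lambda(u)$ is a real number depending smoothly on $u$.

(b) There is an $\eta>0$ for which we can find sets $D\in\mathscr G$ of arbitrarily small positive probability, and events $A$, such that
$$\eta\le\mathrm E_p[1_A\mid\mathscr G]\le1-\eta\quad\text{on }D.$$
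If $\mathscr G$ has infinitely many atoms, let $D$ be a small atom and $A$ one half of it. Otherwise, as $\varphi$ is not elementary, some event $A$ in the non-atomic part of $\mathscr G$ is not $\mathscr G$-measurable modulo null sets. The inequalities then hold, for some $\eta$, on a non-null $\mathscr G$-measurable subset of that part. This set has arbitrarily small non-null subsets $D\in\mathscr G$.

Fix $b$ with $\eta b+\log\eta=2$. Put $t=\mathrm E_p[1_D]$, $u=b1_{A\cap D}$ and
$$R=\Lambda(u)-\mathrm E_p[u\mid\mathscr G].$$
On $D$ we have $\Lambda(u)\ge b+\log\eta$ and $\mathrm E_p[u\mid\mathscr G]\le(1-\eta)b$. Hence $2\cdot1_D\le R\le b1_D$. For $t\le1/b$, in the norm of $F(p)$,
$$\|R-\mathrm E_p[R]\|\ge\omega(t),\qquad\|u-\mathrm E_p[u]\|\le2b\,\omega(t). \tag{17}$$

In a bounded direction $w$, the directional derivative of (16) at $0$ is $\mathrm E_p[w\mid\mathscr G]$. So $R-\mathrm E_p[R]$ is the first-order remainder at $u-\mathrm E_p[u]$. Being $\mathscr G$-measurable, it has the same norm under $p$ and under $\hat\varphi(p)$. Since $\omega(t)\to0$, (17) excludes Fréchet differentiability.

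Suppose that the fibre were a $C^1$ submanifold near $p$. Differentiation in $L^1$ shows that its tangent space would lie in the kernel of $\mathrm E_p[\,\cdot\mid\mathscr G]$. The coordinates $x$ of its points would therefore satisfy $\|\mathrm E_p[x\mid\mathscr G]\|=o(\|x\|)$.

The density $\mathrm e^{u-\Lambda(u)}p$ lies in the fibre. Its coordinate has norm at most $2b\,\omega(t)$ and conditional expectation $\mathrm E_p[R]-R$. This contradicts (17). □

**Example 18.** A coordinate projection of the unit square is not elementary. Hence, on the exponential manifold of bivariate densities, taking a marginal is nowhere Fréchet differentiable. The densities with one given marginal do not form a $C^1$ submanifold, although they have a regular parametrization (Pistone and Rogantin 1999, Proposition 35).

By Theorems 15 and 17, no admissible invariant structure makes both this marginal mapping and the family of exponential distributions differentiable.

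**Remark 19.** Admissibility enters only in Propositions 8 and 9, where it identifies the tangent space and keeps the averaged chart inside it. We do not know whether the log-likelihoods must be charts when the tangent space is non-separable and also lacks the Fatou property.

## References

Amari, S.-I. (1985) *Differential-Geometrical Methods in Statistics*. Lecture Notes Statist., **28**. Berlin: Springer-Verlag.

Ay, N., Jost, J., Lê, H.V. and Schwachhöfer, L. (2015) Information geometry and sufficient statistics. *Probab. Theory Related Fields*, **162**, 327–364.

Bauer, M., Bruveris, M. and Michor, P.W. (2016) Uniqueness of the Fisher–Rao metric on the space of smooth densities. *Bull. London Math. Soc.*, **48**, 499–506.

Bennett, C. and Sharpley, R. (1988) *Interpolation of Operators*. Boston: Academic Press.

Bochner, S. (1945) Compact groups of differentiable transformations. *Ann. Math.*, **46**, 372–381.

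Cena, A. and Pistone, G. (2007) Exponential statistical manifold. *Ann. Inst. Statist. Math.*, **59**, 27–56.

Chentsov, N.N. (1982) *Statistical Decision Rules and Optimal Inference*. Providence, RI: American Mathematical Society.

Droste, M., Holland, W.C. and Ulbrich, G. (2008) On full groups of measure-preserving and ergodic transformations with uncountable cofinalities. *Bull. London Math. Soc.*, **40**, 463–472.

Grasselli, M.R. (2010) Dual connections in nonparametric classical information geometry. *Ann. Inst. Statist. Math.*, **62**, 873–896.

Kechris, A.S. (1995) *Classical Descriptive Set Theory*. New York: Springer-Verlag.

Lang, S. (1995) *Differential and Riemannian Manifolds*. New York: Springer-Verlag.

Lê, H.V. (2017) The uniqueness of the Fisher metric as information metric. *Ann. Inst. Statist. Math.*, **69**, 879–896.

Miller, B.D. (2004) *Full Groups, Classification, and Equivalence Relations*. PhD thesis, University of California, Berkeley.

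Newton, N.J. (2012) An infinite-dimensional statistical manifold modelled on Hilbert space. *J. Funct. Anal.*, **263**, 1661–1681.

Newton, N.J. (2016) Infinite-dimensional statistical manifolds based on a balanced chart. *Bernoulli*, **22**, 711–731.

Pistone, G. and Rogantin, M.P. (1999) The exponential statistical manifold: mean parameters, orthogonality and space transformations. *Bernoulli*, **5**, 721–760.

Pistone, G. and Sempi, C. (1995) An infinite-dimensional geometric structure on the space of all the probability measures equivalent to a given one. *Ann. Statist.*, **23**, 1543–1561.

Rosendal, C. (2009) A topological version of the Bergman property. *Forum Math.*, **21**, 299–332.

Vigelis, R.F. and Cavalcante, C.C. (2013) On φ-families of probability distributions. *J. Theoret. Probab.*, **26**, 870–884.
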